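# The Optimal Acceleration of Non-Reversible Langevin Dynamics for Generic Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a constant anti-symmetric matrix $J$ to the drift of the Langevin diffusion preserves the Gibbs distribution and speeds up convergence. The largest possible speed-up is known for quadratic objectives and has been open otherwise. We determine it for $C^\infty$-generic objectives, convex or not, in every even dimension $d\ge 6$. At every temperature, the optimal relaxation time is that of a one-dimensional diffusion on the graph of level sets of the objective. It is approached within an explicit two-parameter family of block-diagonal matrices. For a generic double well at large inverse temperature $\beta$, the optimal spectral gap exceeds the reversible one by an explicit factor of order $\beta^{d/2}$. For a generic strongly convex objective, the smallest Hessian eigenvalue in the classical rate can be replaced by the average eigenvalue. The proof assumes no ergodicity. It uses capture into resonance and separatrix crossing to eliminate conserved quantities of finite Dirichlet energy.

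## 1 Introduction

Consider the problem of minimizing a smooth and possibly non-convex function $F:\mathbb R^d\to\mathbb R$. Langevin algorithms approach it by sampling from the Gibbs distribution $\pi(dx)\propto e^{-\beta F(x)}dx$, which concentrates near the global minimizers when $\beta$ is large. For every anti-symmetric matrix $J$, this distribution is stationary for
$$dX_t=-(\mathrm{Id}+J)\nabla F(X_t)\,dt+\sqrt{2\beta^{-1}}\,dB_t. \tag{1.1}$$
The choice $J=0$ is reversible, and it has the smallest spectral gap [HHS05].

Hu, Wang, Gao, Gürbüzbalaban and Zhu [HWGGZ20] proved finite-time optimization guarantees for a stochastic gradient discretization of (1.1). Their bounds involve the rate and the prefactor in the exponential convergence of (1.1). They point out that the best choice of $J$ is an open problem for non-quadratic $F$, and that the dependence of the prefactor on $J$ is hard to control.

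There is an evident obstruction to acceleration. The vector field $J\nabla F$ is tangent to the level sets of $F$, so it does not act on a function that is constant on their connected components. Let $\lambda_*$ be the spectral gap of the Dirichlet form restricted to such functions. One expects further obstructions, because $\dot x=J\nabla F(x)$ is a Hamiltonian system and generic smooth Hamiltonian systems are not ergodic on their level sets [MM74]. Moreover, $J$ offers only finitely many parameters. In this paper, we show that for a generic objective the evident obstruction is nevertheless the only one.

**Contributions.** Let $d\ge6$ be even.

(1) For $C^\infty$-generic $F$ and every $\beta$, the infimum over $J$ of the relaxation time equals $1/\lambda_*$. A single sequence of block-diagonal matrices is asymptotically optimal for all temperatures, and also for the asymptotic variance of every observable. Along this sequence the prefactor tends to one. See Theorem 1.

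(2) We evaluate the optimum. For double wells we obtain the sharp low-temperature asymptotics of the best spectral gap (Corollary 1). For strongly convex objectives we obtain a non-Gaussian counterpart of the trace formula of [LNP13]. We also show that arbitrarily small smooth perturbations of a quadratic nearly double its optimal gap (Corollary 2).

(3) On the technical side, we give $J$ three widely separated scales. Almost all of $\mathbb R^d$ then consists of nearly invariant tori and of families of trajectories joining two separatrices. On the tori we use capture into resonance. At the separatrices we use trajectories that pass exponentially close to a saddle. Both sets of trajectories have vanishing volume, but they lie near hypersurfaces, where a function of finite Dirichlet energy has a trace.

**Related Literature.** The quadratic case $F(x)=\frac12x^THx$ was studied in [HHS93] and solved in [LNP13, WHC14]: the optimal spectral gap is $\operatorname{tr}H/d$. For other objectives, [ZMSZ26] proposes to apply a Gaussian design to the Fisher information matrix. For fixed $J$ and $\beta\to\infty$, the gain in the spectral gap tends to a finite constant [LM20]. Specially constructed mixing flows, which are not of the form (1.1), are studied in [CFIN23, FLLX26].

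The principle that large-drift limits are governed by the $H^1$ eigenfunctions of the flow is due to [BHN05, CKRZ08, FHPS10], and our Lemma 2 is a version of it. Conserved quantities are standard test functions for bounding non-reversible relaxation; see, for example, [EL26]. The closest work is that of Rey-Bellet and Spiliopoulos [RS15], which builds on [FW04] and derives the graph diffusion as a large-drift limit. For $d>2$ it assumes either unique ergodicity on the level sets or an additional fast noise along them. We use neither.

The dynamical mechanisms in our proof are classical. They are capture into resonance [Ne05], separatrix crossing [CET86, Ne86], the symplectic scattering map [DLS08], and the drift of slow variables caused by switching between fast orbits [BG08]. What is new is their use to control $H^1$ first integrals on almost all of phase space.

## 2 Preliminaries

We work under the smoothness and dissipativity conditions of [HWGGZ20].

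**Assumption 1.** $F\in C^\infty(\mathbb R^d)$ and $\nabla^2F$ is bounded.

**Assumption 2.** There are $m>0$ and $b\ge0$ such that $\langle x,\nabla F(x)\rangle\ge m|x|^2-b$ for all $x$.

Equip the functions satisfying Assumption 1 with the norm $|F(0)|+|\nabla F(0)|+\sup\|\nabla^2F\|$, together with locally uniform convergence of all derivatives. This is a Fréchet space. Assumption 2 defines an open subset $\mathcal F$, which is therefore a Baire space. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal F$.

Write
$$X=J\nabla F\cdot\nabla,\qquad \mathcal E(f,g)=\beta^{-1}\int\nabla f\cdot\nabla\bar g\,d\pi .$$
The generator of (1.1) is $L_J=\beta^{-1}\Delta-\nabla F\cdot\nabla-X$. Assumption 2 and an integration by parts give $\int|x|^2|f|^2d\pi\le C\|f\|^2_{H^1(\pi)}$. Hence $H^1(\pi)$ embeds compactly in $L^2(\pi)$, and $\langle Xf,g\rangle_\pi$ is a bounded skew-Hermitian form on $H^1(\pi)$.

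Let $P_t^J=e^{tL_J}$, acting on the space $L^2_0(\pi)$ of mean-zero functions. Let $\lambda_J>0$ be the smallest real part of an eigenvalue of $-L_J$ on this space. Define the *relaxation time*, and the *asymptotic variance* of a real $g\in L_0^2(\pi)$, by
$$T_J=\int_0^\infty\|P_t^J\|\,dt,\qquad \sigma_J^2(g)=2\int_0^\infty\langle P^J_tg,g\rangle_\pi\,dt .$$
A bound $\|P_t^J\|\le Ce^{-\lambda t}$ implies $T_J\le C/\lambda$, so $T_J$ accounts for both rate and prefactor. We write $\mu_1\le\mu_2\le\cdots$ for the eigenvalues of $-L_0$ on $L_0^2(\pi)$.

Finally, let
$$\mathcal V=\{f\in H^1(\pi):\nabla f\wedge\nabla F=0\text{ a.e.}\},\qquad \lambda_*=\inf_{f\in\mathcal V\text{ non-constant}}\frac{\mathcal E(f,f)}{\operatorname{Var}_\pi f}. \tag{2.1}$$
For a Morse function $F$, the elements of $\mathcal V$ are functions on the Reeb graph, whose points are the connected components of level sets. Thus (2.1) is a one-dimensional problem. Let $P_t^*$ be the self-adjoint semigroup of the form $(\mathcal E,\mathcal V)$, extended by zero on $\mathcal V^\perp$ and restricted to $L_0^2(\pi)$. Then $\|P_t^*\|=e^{-\lambda_*t}$. Define $\sigma_*^2(g)$ from $P_t^*$ as above.

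## 3 Main Results

### 3.1 The Optimal Convergence to Equilibrium

For $\varepsilon>0$, put
$$J_\varepsilon=\operatorname{diag}\big(\mathsf j,\ \varepsilon\mathsf j,\ \varepsilon e^{-1/\sqrt\varepsilon}\mathsf j,\ \dots,\ \varepsilon e^{-1/\sqrt\varepsilon}\mathsf j\big),\qquad \mathsf j=\begin{pmatrix}0&1\\-1&0\end{pmatrix}. \tag{3.1}$$
All proofs are given in the appendices.

**Theorem 1.** *Let $d\ge6$ be even.*

*(a) For all $F\in\mathcal F$, $\beta>0$, anti-symmetric $J$ and real $g\in L_0^2(\pi)$, we have $T_J\ge1/\lambda_*$ and $\sigma_J^2(g)\ge\sigma_*^2(g)$. If $\lambda_*<\mu_2$, then also $\lambda_J\le\lambda_*$.*

*(b) There is a dense $G_\delta$ set $\mathcal G\subset\mathcal F$ with the following property. For each $F\in\mathcal G$ there are $\varepsilon_m\to0$ and $\tau_m\to\infty$, independent of $\beta$, such that $J^m=\tau_mJ_{\varepsilon_m}$ satisfies*
$$\|P_t^{J^m}-P_t^*\|\to0\qquad\text{for all }t,\beta>0.$$
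*Consequently*
$$\inf_JT_J=\frac1{\lambda_*},\qquad \inf_J\sigma_J^2(g)=\sigma_*^2(g),\qquad \lambda_{J^m}\to\lambda_* .$$
*For each $\beta,\kappa>0$ and all large $m$, we have $\|P_t^{J^m}\|\le(1+\kappa)e^{-(\lambda_*-\kappa)t}$ for all $t\ge0$.*

### 3.2 The Optimal Spectral Gap for Double Wells and Convex Objectives

Call $F\in\mathcal F$ a *double well* if it has exactly three critical points, all non-degenerate: two minima $a_1,a_2$ with $F(a_1)>F(a_2)$, and a saddle $\sigma$. Let $W_i$ be the component of $\{F<F(\sigma)\}$ containing $a_i$, and set $S_i=\int_{W_i}\Delta F\,dx>0$. Double wells and strongly convex functions form open subsets of $\mathcal F$, so $\mathcal G$ is dense in both.

**Corollary 1.** *Let $F\in\mathcal G$ be a double well. For large $\beta$ we have $\sup_J\lambda_J=\lambda_*$, and as $\beta\to\infty$,*
$$\sup_J\lambda_J=(1+o(1))\,\frac{S_1S_2}{S_1+S_2}\Big(\frac\beta{2\pi}\Big)^{d/2}\sqrt{\det\nabla^2F(a_1)}\;e^{-\beta(F(\sigma)-F(a_1))}.$$

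**Corollary 2.** *Let $F\in\mathcal G$ be strongly convex. For every $\beta>0$,*
$$\sup_J\lambda_J\ge\lambda_*\ge\frac1d\inf_x\operatorname{tr}\nabla^2F(x).$$
*If $H$ is positive definite and $\sup\|\nabla^2F-H\|\to0$, the lower bound improves to $2\operatorname{tr}H/d-o(1)$.*

### 3.3 Discussion: Non-Reversible vs Reversible Dynamics

For a double well and any fixed $J$, including $J=0$, the gap is asymptotic to a constant times $e^{-\beta(F(\sigma)-F(a_1))}$ [LM20, Theorem 1.9]. By Corollary 1, optimizing over $J$ gains a factor of exact order $\beta^{d/2}$. The Hessian at the saddle, which determines the gain for fixed $J$, does not appear in the optimal rate.

Genericity cannot be dropped from Theorem 1. For a quadratic objective, $T_J\ge1/\lambda_J\ge d/\operatorname{tr}H$ for every $J$, whereas the proof of Corollary 2 gives $\lambda_*\ge2\operatorname{tr}H/d$.

The results have three limitations. They concern continuous time and give no bound on $\tau_m$, so they do not imply a smaller gradient complexity. Genericity is meant in the sense of Baire, and we have no test for a particular $F$. Finally, we do not treat $d=4$, where (3.1) has no third scale, or odd $d$, where the flow of $J\nabla F$ also conserves a linear function.

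## Appendix A. Proofs of Theorem 1 and the Corollaries

### A.1 Technical Lemmas

Let $\varrho(x)=e^{-|x|^4}$ and $\mathcal H=H^1(\varrho\,dx)$. This space contains $H^1(\pi)$ continuously for every $F$ and $\beta$. A *mode* of $(F,J)$ is an $f\in\mathcal H$ with $Xf=i\omega f$ for some $\omega\in\mathbb R$. An *integral* is a mode with $\omega=0$. Define
$$\mathcal N_F(f)=\sup\Big\{\Big|\int\psi\,(\nabla f\wedge\nabla F)\,\varrho\,dx\Big|:\ |\psi|\le1,\ |\nabla\psi|\le1\Big\}.$$
This quantity vanishes exactly when $\nabla f\wedge\nabla F=0$ a.e. By the Arzelà–Ascoli theorem,
$$F_n\to F\text{ in }\mathcal F,\quad f_n\rightharpoonup f\text{ in }\mathcal H\quad\Longrightarrow\quad\mathcal N_{F_n}(f_n)\to\mathcal N_F(f). \tag{A.1}$$
Let $\delta(F,J)$ be the supremum of $\mathcal N_F$ over the modes in the unit ball of $\mathcal H$. Let $\delta_0(F,J)$ be the same supremum over integrals.

**Lemma 1.** *The functions $\delta(\cdot,J)$ and $\delta_0(\cdot,J)$ are upper semicontinuous. If $\delta_0(F,J)<\kappa$, then $\delta(F',J)<\kappa$ for some $F'$ arbitrarily close to $F$.*

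**Lemma 2.** *Let $K_m$ be anti-symmetric matrices with $\delta(F,K_m)\to0$. There are $\tau_m\to\infty$ such that $\|P_t^{\tau_mK_m}-P_t^*\|\to0$ for all $t,\beta>0$.*

**Lemma 3.** *Let $d\ge6$ be even and $\kappa>0$. Every non-empty open subset of $\mathcal F$ contains an $F$ such that $\delta_0(F,J_\varepsilon)<\kappa$ for some $\varepsilon<\kappa$.*

Lemmas 1 and 2 are proved in Appendix B. Lemma 3 is the main step and is proved in Appendix C.

### A.2 Proof of Theorem 1

(a) Every $v\in\mathcal V$ satisfies $Xv=0$. Hence, for $f$ in the domain of $L_J$,
$$\langle-L_Jf,v\rangle_\pi=\mathcal E(f,v)\qquad(v\in\mathcal V). \tag{A.2}$$
Let $f=(-L_J)^{-1}g$ and $f_*=\int_0^\infty P_t^*g\,dt$. By (A.2), $f_*$ is the $\mathcal E$-orthogonal projection of $f$ onto $\mathcal V\cap L^2_0(\pi)$. Therefore
$$\sigma_J^2(g)=2\mathcal E(f,f)\ge2\mathcal E(f_*,f_*)=\sigma_*^2(g).$$
Taking for $g$ a real, centered, normalized minimizer $\phi$ of (2.1) gives $T_J\ge1/\lambda_*$.

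Now let $\lambda_*<\lambda<\mu_2$ and $s\in[0,1]$. Suppose that $-L_{sJ}f=\lambda f$ with $f\ne0$ real. The symmetric form $\mathcal E-\lambda\langle\cdot,\cdot\rangle_\pi$ vanishes on $(f,f)$ and $(f,\phi)$, and is negative on $(\phi,\phi)$. It is thus non-positive on a two-dimensional subspace of $L^2_0(\pi)$, which contradicts $\lambda<\mu_2$.

So $1/\lambda$ is never an eigenvalue of the real compact operators $(-L_{sJ})^{-1}$, which are norm-continuous in $s$. Their non-real eigenvalues come in conjugate pairs. Hence the total multiplicity of their eigenvalues in $(1/\lambda,\infty)$ has constant parity. It equals one at $s=0$, because $\mu_1\le\lambda_*$. Therefore $\lambda_J<\lambda$, and we let $\lambda\downarrow\lambda_*$.

(b) By Lemmas 1 and 3, the set
$$\mathcal G=\bigcap_{m\ge1}\ \bigcup_{\varepsilon<1/m}\{F:\delta(F,J_\varepsilon)<1/m\}$$
is a countable intersection of open dense sets. Lemma 2 gives the convergence of the semigroups for $F\in\mathcal G$.

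Since $\|P_t^J\|\le e^{-\mu_1t}$, dominated convergence gives $T_{J^m}\to1/\lambda_*$ and $\sigma_{J^m}^2(g)\to\sigma_*^2(g)$. The operator $P_1^{J^m}$ is compact with spectral radius $e^{-\lambda_{J^m}}$. The spectral radius is norm-continuous on compact operators, so $\lambda_{J^m}\to\lambda_*$. The last assertion follows from $\|P^J_t\|\le\|P^J_{t_0}\|^{\lfloor t/t_0\rfloor}$ with $t_0$ small. ∎

### A.3 Proof of Corollary 1

Let $\mathcal Z=\int e^{-\beta F}dx$. An element $f\in\mathcal V$ equals $u_i(F)$ on $W_i$ and $u_0(F)$ on $\{F>F(\sigma)\}$. Its traces match, so the three functions agree at $F(\sigma)$. By the coarea formula,
$$\mathcal E(f,f)=\frac1{\beta\mathcal Z}\sum_{i=0}^2\int |u_i'(E)|^2S_i(E)e^{-\beta E}dE,$$
where $S_i(E)$ is the integral of $|\nabla F|$ over the corresponding level component. For $i=1,2$ we have $S_i(E)\ge c(E-F(a_i))^{d/2}$, and $S_i(E)\to S_i$ as $E\uparrow F(\sigma)$ by the divergence theorem.

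Fix $E_1\in(F(a_1),F(\sigma))$, and take levels $q_i\in[F(a_i)+1/\beta,E_1]$. The least energy of an $f\in\mathcal V$ with $u_1(q_1)=1$ and $u_2(q_2)=0$ is
$$\frac1{\beta\mathcal Z}\Big(\sum_{i=1}^2\int_{q_i}^{F(\sigma)}\frac{e^{\beta E}}{S_i(E)}dE\Big)^{-1}=(1+o(1))\,\mathsf c,\qquad \mathsf c=\frac{S_1S_2}{S_1+S_2}\frac{e^{-\beta F(\sigma)}}{\mathcal Z}, \tag{A.3}$$
uniformly in the $q_i$. The minimizer $\chi$ for $q_1=q_2=E_1$ has variance $(1+o(1))\pi(W_1)$. Hence $\lambda_*\le(1+o(1))\mathsf c/\pi(W_1)$, which tends to zero.

By [LM20, Proposition 1.2], for some $c>0$ and all large $\beta$, the number of eigenvalues of $-L_0$ on $L^2(\pi)$ in $[0,c]$ equals the number of minima. Thus $\mu_2\ge c>\lambda_*$, and Theorem 1 gives $\sup_J\lambda_J=\lambda_*$.

Since $\mu_2\ge c$, both $\phi$ and the centered normalization of $\chi$ are within $o(1)$ in $L^2(\pi)$ of the first eigenfunction of $-L_0$, up to sign. The shell $W_i\cap\{1\le\beta(F-F(a_i))\le2\}$ has mass comparable to $\pi(W_i)$. So the first shell contains a level on which $|\phi|=(1+o(1))\pi(W_1)^{-1/2}$, and the second contains one on which $\phi=O(1)$. By (A.3), $\lambda_*\ge(1-o(1))\mathsf c/\pi(W_1)$. Laplace's method for $\mathcal Z\pi(W_1)$ completes the proof. ∎

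### A.4 Proof of Corollary 2

Normalize $\min F=0$. Let $\mathsf v(E)=\operatorname{vol}\{F<E\}$ and $\mathsf w=\mathsf v/\mathsf v'$. The law of $F$ under $\pi$ is $\nu(dE)=\mathcal Z^{-1}\mathsf v'e^{-\beta E}dE$, and $\int \mathsf w\,d\nu=1/\beta$. Every element of $\mathcal V$ has the form $u(F)$.

Suppose $\mathsf w'\ge c>0$. We use a standard one-dimensional argument (cf. [CW97]). For $s<t$, the Cauchy–Schwarz inequality gives $c\,|u(t)-u(s)|^2\le(\mathsf w(t)-\mathsf w(s))\int_s^t|u'|^2$. Integrating against $\nu\otimes\nu$ over $s<t$ yields
$$c\operatorname{Var}_\nu u\le\int|u'(E)|^2\int_E^\infty(\mathsf w-\beta^{-1})\,d\nu\,dE=\frac1{\beta\mathcal Z}\int|u'|^2\,\mathsf v\,e^{-\beta E}dE .$$
The energy of $u(F)$ is the last expression with $\mathsf v(E)$ replaced by $\int_{\{F<E\}}\Delta F$. Hence $\lambda_*\ge c\inf\Delta F$.

By the Brunn–Minkowski inequality, $\mathsf v^{1/d}$ is concave. Therefore $\mathsf w'=1-\mathsf v\mathsf v''/\mathsf v'^2\ge1/d$.

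If $\nabla^2F\to H$ uniformly, the radius $r(E)$ of $\{F<E\}$ along any ray from the minimizer satisfies $Er'/r\to\frac12$ and $E^2r''/r\to-\frac14$, uniformly. In polar coordinates this gives $E\mathsf v'/\mathsf v\to\frac d2$ and $E^2\mathsf v''/\mathsf v\to\frac d2(\frac d2-1)$. So $\mathsf w'\to2/d$ uniformly. Theorem 1(b) finishes the proof. ∎

## Appendix B. Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Let $F_n\to F$, and let $f_n\rightharpoonup f$ be modes of $(F_n,J)$ in the unit ball. If $f\ne0$, testing the equation against a $\psi\in C_c^\infty$ with $\int f\psi\neq0$ shows that the frequencies converge. So $f$ is a mode of $(F,J)$, and it is an integral if the $f_n$ are. Now (A.1) gives semicontinuity.

For the second claim, let $F_s=F+se^{-F}$ with $s$ small. It suffices to show that only countably many $F_s$ have a non-zero mode $f_s$ with frequency $\omega_s\ne0$. Such a mode satisfies
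$$Xf_s=i\,m_s(F)f_s,\qquad m_s(E)=\frac{\omega_s}{1-se^{-E}},$$
where $X$ is the vector field of $F$. For $\chi\in C_c^\infty(\mathbb R)$,
$$0=\int\chi(F)\,X(f_s\bar f_{s'})\,dx=i\int\big(\chi\,(m_s-m_{s'})\big)(F)\,f_s\bar f_{s'}\,dx .$$
If $s\ne s'$, the function $m_s-m_{s'}$ has at most one zero. On any single level set, $\nabla F=0$ Lebesgue-a.e., and hence $f_s=0$ a.e. So $f_s$ and $f_{s'}$ are orthogonal in $L^2(\{F<n\})$ for every integer $n$. These spaces are separable, and the claim follows. ∎

### B.2 Proof of Lemma 2

Let $X_m=K_m\nabla F\cdot\nabla$. Choose $\tau_m\ge m$ so large that, for all $\omega\in\mathbb R$,
$$\|f\|_{\mathcal H}\le1,\quad\|\varrho(\tau_mX_m+i\omega)f\|_{H^{-1}(\mathbb R^d)}\le m\quad\Longrightarrow\quad\mathcal N_F(f)\le\delta(F,K_m)+\tfrac1m. \tag{B.1}$$
This is possible. Otherwise a weak limit of counterexamples as $\tau\to\infty$ would be a mode, as in B.1, and would violate the definition of $\delta$.

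Fix $\beta$. Let $R_m(z)$ and $R_*(z)$ be the Laplace transforms of the two semigroups. We claim that
$$\sup_{\operatorname{Re}z=1}\|R_m(z)-R_*(z)\|\to0. \tag{B.2}$$
Take $z_m=1+i\omega_m$ and $\|g_m\|\le1$. The functions $f_m=R_m(z_m)g_m$ and $f_m^*=R_*(z_m)g_m\in\mathcal V$ are bounded in $H^1(\pi)$. Along any subsequence we may assume that both converge, weakly in $H^1(\pi)$ and strongly in $L^2(\pi)$.

The resolvent equation bounds $\varrho(\tau_mX_m+i\omega_m)f_m$ in $H^{-1}$. By (B.1), the limit $e$ of $e_m=f_m-f_m^*$ lies in $\mathcal V$. By (A.2),
$$z_m\langle e_m,e\rangle_\pi+\mathcal E(e_m,e)=0 .$$
If $e\ne0$, then $z_m\to-\mathcal E(e,e)/\|e\|^2\le0$, which is impossible. This proves (B.2).

For each of these semigroups, Fourier inversion gives
$$t^2e^{-t}\langle P_tf,g\rangle=\frac1\pi\int e^{i\omega t}\langle R(1+i\omega)^3f,g\rangle\,d\omega .$$
By Plancherel's theorem, $\int\|R(1+i\omega)f\|^2d\omega\le\pi\|f\|^2$, and likewise for the adjoint. So for unit vectors the range $|\omega|>A$ contributes at most $\sup_{|\omega|>A}\|R(1+i\omega)\|$. This is at most $1/A+o(1)$, by (B.2) and the self-adjointness of $P^*_t$. On $|\omega|\le A$ the integrands converge uniformly. Let $m\to\infty$ and then $A\to\infty$. ∎

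## Appendix C. Proof of Lemma 3

Write $x=(u,y)$ and $y=(v,z)$, with $u,v\in\mathbb R^2$, $z\in\mathbb R^k$ and $k=d-4\ge2$. Let $\mathsf J=\operatorname{diag}(\mathsf j,\dots,\mathsf j)$ on $\mathbb R^k$, and $K_\eta=\operatorname{diag}(\mathsf j,\eta\mathsf J)$. The system
$$\dot u=\mathsf j\nabla_uF,\qquad\dot y=\varepsilon K_\eta\nabla_yF$$
is Hamiltonian for the form
$$\Omega=du_1\wedge du_2+\varepsilon^{-1}\Omega_\eta,\qquad\Omega_\eta=dv_1\wedge dv_2+\eta^{-1}\Omega_z,$$
where $\Omega_z$ is the standard form on $\mathbb R^k$. Statements of smoothness treat $\varepsilon$ and $\eta$ as independent parameters near zero. Limits are taken with $\eta=e^{-1/\sqrt\varepsilon}$, as in (3.1), so that
$$e^{-c/\varepsilon}\ll\eta\ll\varepsilon^n\qquad\text{for all }c,n>0. \tag{C.1}$$

Sections C.1 and C.2 decompose most of $\mathbb R^d$ into "tubes" of two kinds. Section C.3 constructs perturbations $F_\varepsilon\to F$. Sections C.4 and C.5 show that any limit of integrals of $(F_\varepsilon,J_\varepsilon)$ is a function of $F$ on each tube.

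### C.1 The Averaged Motion

A *circle* is a connected component, free of critical points, of a level set $\{F(\cdot,y)=E\}$. The circles form a $(d-1)$-dimensional manifold $\mathcal B$ with local coordinates $(E,y)$. Let $I$ be the area enclosed by a circle, counted positively if $F$ increases outwards and negatively otherwise. Then
$$dI=\oint(dE-\nabla_yF\cdot dy)\,dt, \tag{C.2}$$
where the integral is over one period of $\dot u=\mathsf j\nabla_uF$. In particular $\partial_EI>0$, so locally $F=h(I,y)$.

During one turn, $y$ moves to first order by $\varepsilon V_\eta$, where
$$V_\eta=-K_\eta\nabla_yI(E,y).$$
We denote the time of this vector field by $n$. The field $V_0$ preserves $I$, $E$ and $z$.

Near a non-degenerate saddle of $F(\cdot,y)$ we use the isochore Morse lemma. It provides area-preserving coordinates $(q,p)$, smooth in $y$, in which
$$F=\mathsf k(pq,y),\qquad\partial_1\mathsf k>0. \tag{C.3}$$
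The lemma is due to [CV79]; the cohomological equation behind it is solved with smooth parameters in [MV05]. By (C.3), $pq$ is a smooth function of $(E,y)$.

Suppose that the saddle is the only critical point on its level component, which is then a figure-eight. Suppose also that $\nabla_vF\ne0$ at the saddle. Three families of circles accumulate on the figure-eight. Fix one of them. Its circles cross the square $|p|,|q|\le r$ exactly $\nu\in\{1,2\}$ times. Choose the sign so that $w=\pm pq$ is positive on this family, and put $\ell(w)=\log(r^2/w)$. Splitting (C.2) at the boundary of the square gives
$$I=R\pm\nu\int_0^w\ell,\qquad R\text{ smooth up to }w=0. \tag{C.4}$$

The field $Y_\eta=-K_\eta\nabla_y(pq)$ preserves $w$ and $E$. Fix a hypersurface $\{v_i=\text{const}\}$ transversal to it. Let $s$ be the $Y_\eta$-time from this hypersurface, and let $\zeta$ be the value of $(E,z)$ where the $Y_\eta$-orbit meets it. The coordinates $(w,s,\zeta)$ are smooth in $\eta$, and $\zeta=(E,z)$ when $\eta=0$. On a set where $w$ and $E$ are constant, $Y_\eta$ spans the kernel of $\Omega_\eta$. Hence
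$$\Omega_\eta|_{\{w,E\text{ fixed}\}}=\eta^{-1}\zeta^*\Omega_z . \tag{C.5}$$
By (C.2),
$$V_\eta=a\,\partial_w+(\nu\ell(w)+b)\,\partial_s+\eta\,c\cdot\partial_\zeta, \tag{C.6}$$
with $a,b,c$ smooth up to $w=0$. At $\eta=0$ we have $a=\pm\partial_sR$.

Call a point of $\{w=0\}$ *transversal* if $\partial_sR\ne0$ there. Near such a point we may use $w$ as time in (C.6). The resulting equation and all its derivatives in $(s,\zeta,\eta)$ are bounded by multiples of the integrable function $1+|\log w|$. Thus a unique orbit ends at each transversal point. It does so in finite time, and it depends smoothly on its endpoint and on $\eta$.

### C.2 Tubes

Call an orbit of $V_0$ *periodic* if it is a closed curve, and *crossing* if it begins and ends at transversal points. Both properties are open. A *tube* is a family of orbits near one such orbit, labelled by $(I,E,z)$ in a small compact box $D$. A tube is a closed subset of $\mathcal B$. Away from the saddles we write $\zeta=(E,z)$.

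Let $N(I,\zeta)$ be the duration of the orbit. Follow $V_\eta$ once around a periodic tube, or from end to end of a crossing tube. Then $\zeta$ changes by $\eta G(I,\zeta)+O(\eta^2)$, where $G$ has only $z$-components. For a crossing tube, $\zeta$ is read in the coordinates of C.1 at each end. The functions $N$ and $G$ are smooth. Call the tube *non-degenerate* if, on $D$,
$$N_I\ne0,\qquad G\cdot\nabla_zN\ne0,\qquad\det(\partial_IG,\dots,\partial_I^kG)\ne0. \tag{C.7}$$

**Lemma 4.** *Let $F\in\mathcal F$ and $\kappa'>0$. After an arbitrarily small perturbation of $F$, there are finitely many disjoint non-degenerate tubes whose circles fill a set $U\subset\mathbb R^d$ with*
$$\int_{U^c}(1+|x|)^2\varrho\,dx<\kappa'.$$
*Moreover, there are finitely many disjoint compact boxes in the manifold of saddles, each carrying a chart (C.3), such that every end of a crossing tube lies in the interior of one of them.*

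*Proof. Step 1: general position.* Fix a large $E_0$ and work in $\{F<E_0\}$. By polynomial approximation and a cutoff, assume that $F$ is a polynomial on a ball containing $\{F\le E_0+1\}$. On this ball, add a small polynomial of degree at most three. Such polynomials realize all 2-jets at one point and all 1-jets at two points. By parametric transversality, almost every choice has the following properties:

- The set $\{\nabla_uF=0\}$ has dimension $d-2$.
- The degenerate critical points of the functions $F(\cdot,y)$ lie in manifolds of dimension at most $d-3$.
- The same holds for the pairs of distinct critical points of $F(\cdot,y)$ with equal values.

The first property and Sard's theorem show that almost every $x$ lies on a circle. Next apply Sard's theorem to the map to $(E,z)\in\mathbb R^{d-3}$. For almost every $(E,z)$, the number $E$ is a regular value of $F(\cdot,\cdot,z)$. Also, outside a countable set of *exceptional* $v$, the level $\{F(\cdot,v,z)=E\}$ contains at most one critical point, and that point is non-degenerate.

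Adding a linear function of $v$ to $F$ leaves the circles unchanged and adds a constant to $\nabla_vh$. So we may also assume that $V_0\ne0$ almost everywhere.

*Step 2: almost every orbit is periodic or crossing.* Fix $(E,z)$ as above, and let $\mathcal B_{E,z}$ be the corresponding surface in $\mathcal B$. Discard the following values of $I$:

- zero, and the critical values of $I$ on $\mathcal B_{E,z}$;
- the critical values of the functions $s\mapsto R(0,s,\zeta)$ from (C.4);
- for each exceptional $v$, plus or minus any sum of areas of bounded components of the complement of $\{F(\cdot,v,z)=E\}$.

The first two sets are null by Sard's theorem. The third is countable, since the level sets are semialgebraic. As $\nabla_vI\ne0$ almost everywhere, we have discarded a null set of circles.

A remaining orbit is a component of a regular level set of $I$ in $\mathcal B_{E,z}$. If it is compact, it is periodic. Otherwise each of its ends leaves every compact set. Along a subsequence its circles then converge to part of a level component containing a critical point.

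The limit of their areas is a sum of areas of complementary components of the limiting level set. So the limiting $v$ is not exceptional. Since $I\ne0$, the component is a figure-eight, and by our choice of $I$ the limit point is transversal. By (C.4), the level set of $I$ near this point is a single curve ending there. Thus the orbit is crossing.

*Step 3: selection.* Cover almost all of the manifold of non-degenerate saddles by countably many disjoint compact boxes carrying charts (C.3). The endpoint maps of a crossing tube are local diffeomorphisms into this manifold. So almost every crossing orbit has both ends in the interiors of boxes. Now exhaust $\{F<E_0\}$, up to a set of small measure, by finitely many disjoint small tubes.

*Step 4: non-degeneracy.* After a rotation in $v$, each tube has a short piece, away from its ends, on which the orbits are graphs
$$v_2=B(v_1,I,E,z),\qquad B_E\ne0. \tag{C.8}$$
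Along $V_\eta$ on this piece, $dn=-B_I\,dv_1$ and $dz=-\eta\mathsf J\nabla_zB\,dv_1$.

Let $\chi(v_1)$ be a bump function supported in the piece, with integral $-1$ in the direction of motion. Replace $B$ by $B+\chi(v_1)\rho(I,E,z)$, where $\rho$ is small and supported in the interior of $D$. Solving for $E$ gives a new $h$, hence a small perturbation of $F$ supported in the tube. It changes neither the circles nor the endpoints, and its exact effect is
$$N\mapsto N+\rho_I,\qquad G\mapsto G+\mathsf J\nabla_z\rho .$$
Take $\rho$ to be a cutoff times a polynomial of degree $k+1$. At any point near which the cutoff equals one, each expression in (C.7) is a non-zero polynomial in the coefficients. By Fubini's theorem, almost every choice of coefficients gives (C.7) at almost every such point. Pass to finitely many disjoint sub-boxes, losing arbitrarily little measure. ∎

From now on $F$ is as in Lemma 4. We may shrink the boxes $D$ slightly to make room for cutoffs. Choose $r$ so small that the saddle charts are disjoint from one another, from the periodic tubes and from the pieces (C.8).

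### C.3 The Perturbed Objectives

We make two modifications. The first makes the local normal forms exact.

On a saddle chart, let $(a_1,a_2)=(q,p)$. On a periodic tube, let $(a_1,a_2)=(\theta,I)$, where $\theta\in\mathbb R/\mathbb Z$ is an angle conjugate to $I$. Such an angle exists globally, because an oriented circle bundle over $D\times S^1$ is trivial. In both cases
$$du_1\wedge du_2=da_1\wedge da_2+d\alpha$$
for a one-form $\alpha$ that is closed on each fibre $\{y=\text{const}\}$. On a saddle chart, subtracting an exact form makes $\alpha$ vanish on the fibres. On a tube, the form $u_1du_2+I\,d\theta$ has zero integral over each circle, so we can arrange $\alpha(\partial_\theta)=0$.

Put $\Omega_0=da_1\wedge da_2+\varepsilon^{-1}\Omega_\eta$, and apply Moser's method [Mo65] to $\Omega_0+t\,d\alpha$. With a suitable sign convention for the matrix $\mathsf B$ of $d\alpha$, the Moser vector field is
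$$\pm(\mathrm{Id}+t\mathsf P\mathsf B)^{-1}\mathsf P\alpha,\qquad\mathsf P=\operatorname{diag}(\mathsf j,\varepsilon K_\eta).$$
The upper left block of $\mathsf B$ is zero, so $\mathsf P\mathsf B$ is nilpotent at $\varepsilon=0$. The field is therefore smooth in $(\varepsilon,\eta)$ near $(0,0)$. At $\varepsilon=0$ it vanishes on a saddle chart and is a multiple of $\partial_\theta$ on a tube. At $\eta=0$ it has no $z$-component.

We obtain embeddings $\mathcal M$, smooth in $(\varepsilon,\eta)$, with $\mathcal M^*\Omega_0=\Omega$ and $F\circ\mathcal M=F+O(\varepsilon)$ in $C^\infty$. Using cutoffs, replace $F$ by $F\circ\mathcal M$ on each saddle chart and each periodic tube. From now on we use there the coordinates composed with $\mathcal M$. In them the symplectic form is exactly $\Omega_0$, and the Hamiltonian is exactly $\mathsf k(pq,y)$ or $h(I,y)$.

The second modification opens resonances in the periodic tubes. On the piece (C.8), use $v_1$ as time. For each $E$, the variables $(\theta,I,z)$ follow the time-dependent Hamiltonian $-B/\varepsilon$. Let $\Sigma$ be a slice $\{v_1=\text{const}\}$ just before the support of $\chi$, and let $\Phi_{v_1}$ be the flow from $\Sigma$. Its $C^j$ norms, and those of its inverse, grow at most polynomially in $1/\varepsilon$.

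Choose a constant $A$ with $AN_I>0$, so large in modulus that
$$\theta_*:=\frac{G\cdot\nabla_zN}{AN_I}\quad\text{satisfies}\quad|\theta_*|\le\tfrac1{10}.$$
Let $\Gamma$ be a smooth 1-periodic function with $\Gamma'(\theta)=A\theta$ for $|\theta|\le\frac14$. Let $\tilde\Gamma$ be $\Gamma(\theta)$ times a cutoff in $(I,\zeta)$ that equals one near $D$. Replace $B$ by
$$B+\varepsilon\eta\,\chi(v_1)\,\tilde\Gamma\circ\Phi_{v_1}^{-1}$$
and solve for $E$. By (C.1), this changes the objective by less than any power of $\varepsilon$ in $C^\infty$. It composes the return map with the time-$\eta$ flow of $\tilde\Gamma$. Over $D$, the return map $\mathcal P$ to $\Sigma$ becomes
$$I'=I-\eta\Gamma'(\theta),\qquad\theta'=\theta+\varepsilon^{-1}N_\eta(I',\zeta),\qquad\zeta'=\zeta+\eta G_\eta(I',\zeta), \tag{C.9}$$
where $N_\eta=N+O(\eta)$ and $G_\eta=G+O(\eta)$ in $C^\infty$. It preserves $d\theta\,dI\,d\zeta$.

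Call the resulting objective $F_\varepsilon$. Then $F_\varepsilon\to F$ in $\mathcal F$. Let $f_\varepsilon$ be integrals of $(F_\varepsilon,J_\varepsilon)$ with $\|f_\varepsilon\|_{\mathcal H}\le1$, and suppose $f_\varepsilon\rightharpoonup f$ along a sequence $\varepsilon\to0$. We will prove that
$$f\text{ is a function of }F\text{ on each tube.} \tag{C.10}$$

A *section* is a local hypersurface transversal to $\mathsf j\nabla_uF$, with coordinates $(E,y)$. Outside the periodic tubes, the passage from one section to the next in bounded time is smooth in $(\varepsilon,\eta)$. It preserves $E$, is the identity at $\varepsilon=0$, and preserves $z$ at $\eta=0$. By (C.2), a full turn near a circle is
$$\mathrm{id}+\varepsilon V_\eta+O(\varepsilon^2)\ \text{ in }C^1,\qquad\text{with error }O(\varepsilon^2\eta)\text{ in }z. \tag{C.11}$$
The first estimate also holds in the periodic tubes.

Since $f_\varepsilon$ is constant along trajectories, its restriction to a section is bounded in $H^1$ and converges weakly to the restriction of $f$. The limit $f$ is constant on circles, so it defines a function $\varphi\in H^1_{\rm loc}(\mathcal B)$. Test the invariance of $f_\varepsilon$ under (C.11) against a smooth function and divide by $\varepsilon$. This gives $V_0\varphi=0$. Thus on each tube
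$$f=\varphi(I,\zeta),\qquad\varphi\in H^1(D).$$
It remains to show that $\partial_I\varphi=0$ and $\nabla_z\varphi=0$.

### C.4 Periodic Tubes: Capture into Resonance

*Step 1: typical trajectories.* By Fubini's theorem there is a slice $\Sigma_\varepsilon$ near $\Sigma$ on which $f_\varepsilon$ is bounded in $H^1$ and tends to $\varphi$ in $L^2$. The passage from $\Sigma$ to $\Sigma_\varepsilon$ preserves volume, $I$ and $f_\varepsilon$, and moves $\zeta$ by $O(\eta)$. Hence $f_\varepsilon\to\varphi$ in $L^2(\Sigma)$ as well.

For $\psi(I,\zeta)$ smooth and supported in the interior of $D$, we have $\int_\Sigma f_\varepsilon\,(\psi\circ\mathcal P-\psi)=0$. Divide by $\eta$ and use $\int\Gamma'd\theta=0$ to get $\operatorname{div}_z(\varphi G)=0$. The same argument for the constant integral gives $\operatorname{div}_zG=0$. Therefore
$$G\cdot\nabla_z\varphi=0. \tag{C.12}$$

*Step 2: captured trajectories.* For $m\in\mathbb Z$, put
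$$\gamma=\frac\eta\varepsilon AN_I,\qquad\vartheta=\theta-\theta_*,\qquad P=\frac{N_\eta}\varepsilon-m-\gamma\theta_*,\qquad Q_m=\frac{P^2}\gamma-P\vartheta+\vartheta^2 .$$
If $\sqrt{Q_m}\le\frac18$, then $|\theta|<\frac14$, and Taylor expansion of (C.9) gives
$$P'=P-\gamma\vartheta+O(\eta^2/\varepsilon),\qquad\vartheta'=\vartheta+P'+O(\eta),\qquad\gamma'=\gamma\,(1+O(\eta)).$$
Without the error terms this map preserves $Q_m$ exactly. Since $\gamma\asymp\eta/\varepsilon\to0$, each iteration changes $\sqrt{Q_m}$ by $O(\eta)$.

Let $\mathcal C_\rho=\bigcup_m\{\sqrt{Q_m}\le\rho\}$. Fix a box $D'$ in the interior of $D$ and a small $t>0$. Points of $\mathcal C_{1/16}$ over $D'$ stay in $\mathcal C_{1/8}$, with the same $m$, for $\lfloor t/\eta\rfloor$ iterations. Meanwhile $N=\varepsilon m+o(1)$, and $\zeta$ advances by $\eta(G+o(1))$ per iteration. So $(I,\zeta)$ follows, uniformly in the limit, the flow $\Psi_t$ of
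$$G\cdot\nabla_z-\frac{G\cdot\nabla_zN}{N_I}\,\partial_I . \tag{C.13}$$

*Step 3: the captured trajectories constrain $\varphi$.* Let $\mathfrak m_\varepsilon=\sqrt{\varepsilon/\eta}\;d\theta\,dI\,d\zeta$. The projection of $\mathfrak m_\varepsilon|_{\mathcal C_{1/16}}$ to $(I,\zeta)$ converges weakly to a positive multiple of $\sqrt{AN_I}\,dI\,d\zeta$.

The set $\mathcal C_{1/8}$ and its image in $\Sigma_\varepsilon$ lie in the layers $|N-\varepsilon m|\le C\sqrt{\varepsilon\eta}$, whose spacing in $I$ is of order $\varepsilon$. The Sobolev inequality on $I$-intervals of that length gives
$$\int_{\rm layers}|g|^2d\mathfrak m_\varepsilon\le C\big(\|g\|_{L^2}^2+\varepsilon^2\|\partial_Ig\|^2_{L^2}\big).$$
Apply this on $\Sigma_\varepsilon$ to $g=f_\varepsilon-\psi$, where $\psi(I,\zeta)$ is smooth. Since $\mathcal P$ preserves $f_\varepsilon$ and $\mathfrak m_\varepsilon$, Step 2 yields
$$\|\psi\circ\Psi_t-\psi\|_{L^2(D')}\le C\limsup_{\varepsilon\to0}\|f_\varepsilon-\psi\|_{L^2(\mathcal C_{1/8},\mathfrak m_\varepsilon)}\le C\|\varphi-\psi\|_{L^2(D)}.$$
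Letting $\psi\to\varphi$ shows that (C.13) annihilates $\varphi$. Together with (C.12) and (C.7), this gives $\partial_I\varphi=0$. Then (C.12) holds for all $I$, for almost every $\zeta$. Differentiating it in $I$ and using (C.7) gives $\nabla_z\varphi=0$.

### C.5 Crossing Tubes: Trajectories Close to a Saddle

Fix an interior orbit of a crossing tube, with label $(I_0,\zeta_0)$. All arguments take place near this orbit. Shift $s$ so that it begins at $s=0$.

*Step 1: passages near the figure-eight.* The sides $|p|=r$ of the square are entry sections, and the sides $|q|=r$ are exit sections. Each has coordinates $(w,s,\zeta)$. Because the normal form is exact, the passage through the square is
$$(w,s,\zeta)\mapsto(w,\ s+\varepsilon\ell(w),\ \zeta),\qquad w>0. \tag{C.14}$$
The passage along the $i$-th loop of the figure-eight, for $i=1,\dots,\nu$, is defined for small $|w|$. It has the form
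$$(w,s,\zeta)\mapsto(w,s,\zeta)+\varepsilon\,(a_i,\ b_i,\ \eta c_i), \tag{C.15}$$
with $a_i,b_i,c_i$ smooth in $(w,s,\zeta,\varepsilon,\eta)$.

Comparison with (C.6) and (C.11) gives $\sum_ia_i=a>0$ at $\varepsilon=0$. Number the loops so that $a_1>0$ at the initial point of our orbit. Let $f^{\rm out}$ be the restriction of $f_\varepsilon$ to the exit section at the start of loop 1. Let $f^{\rm in}$ be its restriction to the preceding entry section. Reversing time gives the same description at the final end, whose objects we mark with primes.

*Step 2: an exponentially accurate trace.* Fix a small $s_*>0$ and put $w_*=r^2e^{-s_*/\varepsilon}$. We claim that there is a function $g_\varepsilon(\zeta)$ for which
$$M(s,\zeta):=\sup_{0\le w\le w_*}\big(|f^{\rm in}-g_\varepsilon|+|f^{\rm out}-g_\varepsilon|\big)\quad\text{satisfies}\quad\|M\|_{L^2(|s|\le3s_*)}\le C\sqrt{w_*}. \tag{C.16}$$

Put $O(s,\zeta)=\int_0^{w_*}(|\partial_wf^{\rm in}|+|\partial_wf^{\rm out}|)\,dw$. By the Cauchy–Schwarz inequality, $\|O\|_{L^2}\le C\sqrt{w_*}$. Let $s_1,s_2\in[-5s_*,5s_*]$ with $s_2-s_1\ge s_*$. By (C.14), the trajectory entering at $s_1$ with $w=r^2e^{-(s_2-s_1)/\varepsilon}\le w_*$ exits at $s_2$. Hence, almost everywhere,
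$$|f^{\rm in}(0,s_1,\zeta)-f^{\rm out}(0,s_2,\zeta)|\le O(s_1,\zeta)+O(s_2,\zeta).$$
Let $g_\varepsilon(\zeta)$ be the mean of $f^{\rm out}(0,s_2,\zeta)$ over $s_2\in[4s_*,5s_*]$. Averaging the inequality over these $s_2$ proves the bound for $f^{\rm in}$ on $[-5s_*,3s_*]$. Averaging it over $s_1\in[-5s_*,-4s_*]$ then proves the bound for $f^{\rm out}$. This establishes (C.16).

The trace map from $H^1$ to $L^2(\{w=0\})$ is compact. By (C.4), $f^{\rm out}(0,s,\zeta)$ therefore converges in $L^2$ to $\varphi(R(0,s,\zeta),\zeta)$. By (C.16), this limit does not depend on $s$. Since $\partial_sR\ne0$, we conclude that
$$\partial_I\varphi=0,\qquad g_\varepsilon\to\varphi,\qquad g'_\varepsilon\to\varphi\quad\text{in }L^2(d\zeta). \tag{C.17}$$

*Step 3: leaving the figure-eight.* Write $\xi=(s,\zeta)$. Start on the exit section at $(w,\xi)$, with $0\le w\le w_*$. For a fixed $n\in(0,N)$, let $\Theta_\varepsilon(w,\xi)$ be the point reached after $\lfloor n/\varepsilon\rfloor$ turns. Let $\Theta(\xi)$ be the point reached by $V_0$ from $(0,\xi)$ at time $n$. We claim that, uniformly in $w$,
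$$\Theta_\varepsilon(w,\cdot)\to\Theta\ \text{ in }C^1,\qquad|\partial_w\Theta_\varepsilon|\le C\log(1/\varepsilon). \tag{C.18}$$

Let $(w_j,\xi_j)$ be the state after $j$ loops, each followed by (C.14). Consider $1\le j\le n_0/\varepsilon$, with $n_0$ small. Since $a_1>0$ and $\sum_ia_i>0$, induction gives
$$cj\varepsilon\le w_j\le Cj\varepsilon,\qquad|\xi_j-\xi_0|\le Cj\varepsilon\log\frac1{j\varepsilon}.$$
Let $(\dot w_j,\dot\xi_j)$ be a tangent vector carried along the trajectory, and let $\Lambda=\max_j(|\dot w_j|+|\dot\xi_j|)$. Differentiate (C.14) and (C.15), using $\varepsilon|\ell'(w_j)|\le C/j$. This gives
$$|\dot w_j-\dot w_0|\le Cj\varepsilon\Lambda,$$
$$|\dot\xi_j-\dot\xi_0|\le Cj\varepsilon\Lambda+C\sum_{1\le i\le j}\frac{|\dot w_i|}i\le Cj\varepsilon\Lambda+C|\dot w_0|\log\frac1\varepsilon .$$
For small $n_0$ it follows that $\Lambda\le2|\dot\xi_0|+C|\dot w_0|\log(1/\varepsilon)$.

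Away from $w=0$, (C.11) is a $C^1$-consistent Euler scheme for $V_0$. The finitely many changes of section each cost $O(\varepsilon)$ in $C^1$. This proves the second bound in (C.18).

It also shows that every subsequential limit of the trajectories is a $V_0$-orbit starting on $\{w=0\}$. Such an orbit is unique by C.1. When $\dot w_0=0$, every limit of the tangent vectors solves the variational equation of $V_0$ and tends to $(0,\dot\xi_0)$ at time zero. This solution is unique: the difference of two solutions obeys the continuous version of the estimates above with zero data, which gives $\Lambda\le Cn_0\Lambda$. This proves (C.18).

*Step 4: trajectories joining the two saddles.* Take $N_1$ near $N(I_0,\zeta_0)$. Apply Step 3 with $n=N_1/2$, forwards from the initial end and backwards from the final end. On a common section in the middle, consider the equation
$$\Theta_\varepsilon(w,s,\zeta)=\Theta'_\varepsilon(w',s',\zeta'). \tag{C.19}$$
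Its limit says that the two endpoints have the same label $(I,\zeta)$, and that $N(I,\zeta)=N_1$. Write $I=I_1(\zeta)$ for the solution of the last equation.

Since $N_I$, $\partial_sR$ and $\partial_{s'}R'$ are non-zero, the limit equation is non-degenerate in $(s,s',\zeta')$, and also in $(s,s',\zeta)$. By (C.18), we can solve (C.19) for all $w,w'\in[0,w_*]$ and all $\zeta$ in a fixed neighbourhood of $\zeta_0$. We may use either $\zeta$ or $\zeta'$ as the free variable. In both cases the derivatives of the solution in $w$ and $w'$ are $O(\log(1/\varepsilon))$. By shrinking the neighbourhoods we ensure $|s|,|s'|\le s_*$.

For fixed $w,w'$, the map $\mathcal S:\zeta\mapsto\zeta'$ is $C^1$-close to the identity. It preserves $E$. Passage along trajectories preserves $\Omega$ on each energy level, so by (C.5) the map $\mathcal S$ preserves $\Omega_z$ for each $E$. In particular it preserves $d\zeta$. Moreover, uniformly,
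$$\mathcal S(\zeta)=\zeta+\eta\,G(I_1(\zeta),\zeta)+o(\eta). \tag{C.20}$$
Indeed, the first and last $n_0/\varepsilon$ turns change $\zeta$ by $O(n_0\eta)$, by (C.14) and (C.15). The same holds for $V_\eta$, by (C.6). In between, (C.11) expresses the change in $z$, divided by $\eta$, as a convergent Riemann sum. Let $\varepsilon\to0$ and then $n_0\to0$.

*Step 5: comparing the traces.* Let $\sigma=\varepsilon\ell(w)$ and $\sigma'=\varepsilon\ell(w')$ range over $[s_*,2s_*]$. Extend each trajectory of Step 4 backwards through the first square and forwards through the second. The parameters $(w,w',\zeta)$ are local coordinates on the space of trajectories. So for almost all of them,
$$f^{\rm in}(w,s-\sigma,\zeta)=(f^{\rm out})'(w',s'+\sigma',\zeta').$$
Therefore
$$|g_\varepsilon(\zeta)-g'_\varepsilon(\mathcal S\zeta)|\le M(s-\sigma,\zeta)+M'(s'+\sigma',\zeta').$$

Square this and integrate in $(\sigma,\sigma',\zeta)$. In the first term, change variables from $\sigma$ to $s-\sigma$. The Jacobian has modulus $1+o(1)$, since $|\partial_\sigma s|\le Cw_*\varepsilon^{-1}\log(1/\varepsilon)$. In the second term, change first from $\zeta$ to $\zeta'$, and then from $\sigma'$ to $s'+\sigma'$. By (C.16) and (C.1), some choice of $(w,w')$ gives a map $\mathcal S_1$ with
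$$\|g_\varepsilon-g'_\varepsilon\circ\mathcal S_1\|_{L^2}\le C\sqrt{w_*}=o(\eta).$$

Repeat the construction with a second value $N_2$ to obtain $\mathcal S_2$ and $I_2(\zeta)$. The functions $g_\varepsilon$ and $g'_\varepsilon$ are unchanged. Both maps preserve volume, so for every test function $\psi(\zeta)$,
$$\int g'_\varepsilon\,\big(\psi\circ\mathcal S_1^{-1}-\psi\circ\mathcal S_2^{-1}\big)\,d\zeta=o(\eta).$$
Divide by $\eta$ and use (C.17) and (C.20). The fields $G(I_j(\zeta),\zeta)$ are divergence-free, again by volume preservation. We obtain
$$\big(G(I_1(\zeta),\zeta)-G(I_2(\zeta),\zeta)\big)\cdot\nabla_z\varphi(\zeta)=0\quad\text{a.e.}$$
Let $N_1$ and $N_2$ range over the rationals near $N(I_0,\zeta_0)$. For almost every $\zeta$ near $\zeta_0$, the function $I\mapsto G(I,\zeta)\cdot\nabla_z\varphi(\zeta)$ is then constant near $I_0$. By (C.7), $\nabla_z\varphi=0$. This completes the proof of (C.10).

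### C.6 Completion of the Proof

Given a non-empty open subset of $\mathcal F$, shrink it so that $|\nabla F|\le C(1+|x|)$ holds throughout it. Choose $F$ in it as in Lemma 4, with $C\sqrt{\kappa'}<\kappa$.

By (C.10), every weak limit $f$ of integrals of $(F_\varepsilon,J_\varepsilon)$ in the unit ball satisfies $\nabla f\wedge\nabla F=0$ a.e. on $U$. Hence
$$\mathcal N_F(f)\le\Big(\int_{U^c}|\nabla F|^2\varrho\,dx\Big)^{1/2}\le C\sqrt{\kappa'} .$$
By (A.1) and weak compactness, $\limsup_{\varepsilon\to0}\delta_0(F_\varepsilon,J_\varepsilon)<\kappa$. Since $F_\varepsilon\to F$, Lemma 3 follows. ∎
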